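# Privacy ∩ Fairness for Many Groups: Nearly Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private agnostic learning of a class of at most $2^d$ hypotheses under approximate equal opportunity or equalized odds across $k$ groups. The learner competes with all mixtures of hypotheses and may release any randomized classifier of the features. Suppose that each group–label pair in the fairness condition has probability at least $p$. For $\epsilon\le1$ we give an $\epsilon$-differentially private learner with accuracy $\alpha$ whose sample size is, up to logarithmic factors,

$$\frac{d}{p\alpha^2}+\frac{d+\min\{\sqrt{kd},\,d/\alpha\}}{p\alpha\epsilon}.$$

For $d\ge\log_2k$, $p\le1/(2k)$ and small $\alpha$, some class requires this many examples up to a factor $O(\log k)$, even under $(\epsilon,\delta)$-privacy with $\delta\le\epsilon$. The lower bound covers the objective "error plus discrimination", and fairness constraints with tolerance between $200\alpha$ and $1/8$. The learner is improper and is not computationally efficient.

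## 1 Preliminaries

A record $(x,a,y)$ consists of features $x\in\mathcal X$, a protected attribute $a\in[k]$ with $k\ge2$, and a label $y\in\{0,1\}$. A database $Z$ is a sequence of $n$ records. Two databases are neighbors if they differ in one position. The letters $c,C$ denote positive absolute constants. Standard tools are stated in the Appendix.

**Definition 1** (Differential privacy [8]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if

$$\Pr[\mathcal A(Z)\in E]\le e^\epsilon\Pr[\mathcal A(Z')\in E]+\delta$$

for all neighbors $Z,Z'$ and all events $E$. When $\delta=0$ we call it $\epsilon$-private.

### 1.1 Defining approximately fair learning

A classifier is a function $f:\mathcal X\to[0,1]$, read as the probability of predicting $1$. It sees the protected attribute only if that attribute is among the features. For a distribution $D$ over records, put

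$$\ell(f)=\mathbb E|f(x)-y|,\qquad \gamma_{ya}(f)=\mathbb E[f(x)\mid y,a].$$

**Definition 2** (Discrimination [11]). Let $\mathcal Y=\{1\}$ for equal opportunity and $\mathcal Y=\{0,1\}$ for equalized odds. The discrimination of $f$ is

$$\Gamma(f)=\max_{y\in\mathcal Y}\ \max_{a,a'\in[k]}|\gamma_{ya}(f)-\gamma_{ya'}(f)|.$$

The pairs $(y,a)\in\mathcal Y\times[k]$ are called cells. All our results hold for both choices of $\mathcal Y$.

**Definition 3** (Fair agnostic learning). Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be finite, and let $\operatorname{conv}\mathcal H$ be its set of mixtures.

- A classifier $f$ solves the *penalized task* if $\ell(f)+\Gamma(f)\le\ell(q)+\Gamma(q)+\alpha$ for all $q\in\operatorname{conv}\mathcal H$.
- It solves the *$\tau$-constrained task* if $\Gamma(f)\le\tau+\alpha$ and $\ell(f)\le\ell(q)+\alpha$ for all $q\in\operatorname{conv}\mathcal H$ with $\Gamma(q)\le\tau$. For this task we consider only distributions for which such a $q$ exists.

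An $(\alpha,\beta,p)$-learner solves the task with probability at least $1-\beta$ from $n$ i.i.d. records whenever every cell has probability at least $p$. Privacy is required on all databases.

### 1.2 Results and earlier work

Let $|\mathcal H|\le2^d$. Cummings, Gupta, Kimpara and Morgenstern [7] give a generic private fair learner by applying the exponential mechanism [15] to $\ell+\Gamma$, following private PAC learning [13]. Their theorem treats two groups and equal opportunity, and competes with the best single hypothesis.

To compete with mixtures, one can run the same mechanism over mixtures of $\tilde O(\min\{k,\alpha^{-2}\})$ hypotheses. Jagielski et al. [12] instead give an oracle-based algorithm for the constrained task. The table shows the number of examples that each method spends on privacy, without logarithmic factors. The first row is the in-sample bound of [12] for classifiers that do not see the attribute, with their trade-off parameter of order $1/\alpha$.

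| Method | Privacy | Examples |
|---|---|---|
| Jagielski et al. [12] | $(\epsilon,\delta)$ | $kd/(p^2\alpha^4\epsilon)$ |
| Mechanism of [7] on sparse mixtures | $\epsilon$ | $\min\{kd,\ d/\alpha^2\}/(p\alpha\epsilon)$ |
| Theorem 2 | $\epsilon$ | $(d+\min\{\sqrt{kd},\ d/\alpha\})/(p\alpha\epsilon)$ |

In related work, González, Guzmán and Paquette [9] solve bilinear games over simplices at an $\alpha^{-2}$ rate, under approximate privacy.

Our two theorems concern the quantity

$$n^\star=\frac{d}{p\alpha^2}+\frac{d+\min\{\sqrt{kd},\,d/\alpha\}}{p\alpha\epsilon}.\tag{1}$$

Theorem 2 solves both tasks with $n^\star\cdot\operatorname{polylog}(k/(\alpha\beta))$ examples. Thus, up to logarithmic factors, $d$ groups cost no more than two at the same $p$. For constant $\epsilon$ and any $k$ the bound is $\tilde O(d/(p\alpha^2))$, a rate that is needed even without privacy.

Theorem 1 shows that (1) is optimal up to a factor $O(\log k)$ in the worst case over classes, even under approximate privacy. It assumes $d\ge\log_2k$, $p\le1/(2k)$ and small $\alpha$. For the constrained task it also assumes $200\alpha\le\tau\le1/8$, and we do not determine the dependence on $k$ for other tolerances.

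Unlike the learners of [7, 12], ours may leave $\operatorname{conv}\mathcal H$. Proposition 1 shows that an $\epsilon$-private learner with this rate must do so. For bounded $k$ the second row of the table already has the right rate, so the gain in the upper bound is for growing $k$.

## 2 Private fair learning from fewer examples is impossible

We use many groups to confine the classifier to a narrow range. One small group then forces the learner to recover many signs within that range. The last step is the private Assouad argument of Acharya, Sun and Zhang [1].

**Theorem 1** (Lower bound for all learners). Let $d\ge\log_2k$ be an integer, and let $\alpha\le1/1600$, $p\le1/(2k)$ and $\delta\le\epsilon\le1$. Consider the penalized task, or the $\tau$-constrained task with $200\alpha\le\tau\le1/8$. There is a class with $|\mathcal H|\le2^d$ for which every $(\epsilon,\delta)$-differentially private $(\alpha,1/3,p)$-learner needs

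$$n\ge c\left(\frac d{p\alpha^2}+\frac d{p\alpha\epsilon}+\frac{\min\{\sqrt{kd},\,d/\alpha\}}{p\alpha\epsilon\log_2k}\right).$$

**Proof.** For the penalized task, set $\tau=1/8$ in the construction below.

*Parameters.* We use integers $N,L$, with $L$ a power of two, and a weight $\kappa\le1/2$. Put

$$S=NL,\qquad r=L^{-1/2},\qquad \omega=\kappa r/2,\qquad \zeta=100\alpha/\omega.$$

There are two settings.

1. Take $N=d$, $L=1$ and $\kappa=1/2$.
2. Take $N=\lfloor d/\log_2k\rfloor$. Let $L$ be the largest power of two not exceeding $\min\{(k-2)/(4N),(800\alpha)^{-2}\}$. Choose $\kappa$ so that $\omega=\min\{\tau,r/4\}$.

If no such $L$ exists, then $k\le6d$. The third term of the theorem is then at most a constant times the second, and only the first setting is needed. In both settings $\omega\ge200\alpha$, so $\zeta\le1/2$.

*The class.* Let $\mathcal X=\{x_0,x_1\}\cup([S]\times\{\pm1\})$, and split $[S]$ into $N$ blocks of length $L$. Consider the vectors $v\in\{\pm1\}^S$ each of whose blocks is, up to sign, a row of a fixed Hadamard matrix. Each such $v$ gives a hypothesis

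$$h(x_y)=y,\qquad h(i,s)=(1+sv_i)/2.$$

There are $(2L)^N\le2^d$ hypotheses. By Parseval's identity, the Hadamard coefficients of a sign vector of length $L$ have $\ell_1$ norm at most $\sqrt L$. Hence for each $\sigma\in\{\pm1\}^S$ there is $q_\sigma\in\operatorname{conv}\mathcal H$ with

$$q_\sigma(x_y)=y,\qquad q_\sigma(i,s)=(1+rs\sigma_i)/2.$$

*The distributions.* A distribution $P$ on $[S]\times\{\pm1\}$ and an offset $o\in[-1/4,1/4]$ define a distribution on $\mathcal X$ as follows. With probability $\kappa$ draw from $P$. Put mass $(1-\kappa)/2+o$ on $x_1$ and mass $(1-\kappa)/2-o$ on $x_0$. Each group $a$ receives a distribution $Q_a$ of this form.

- Group 1 uses $P_\sigma(i,s)=(1+\zeta s\sigma_i)/(2S)$ and offset $-\tau-100\alpha$.
- In the second setting only, each point $(i,s)$ has two groups. Both use the point mass at $(i,s)$, with offsets $\tau-\omega$ and $-(\tau-\omega)$ respectively. This takes $4S\le k-2$ groups.
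- The remaining groups, called reference groups, use the uniform distribution and offset $\tau$.

Under $D_\sigma$, group 1 has probability $2p$ and the other groups share the rest equally. The label is a fair coin independent of $a$. With probability $1/2$ the features are $x_y$, and otherwise they are drawn from $Q_a$. Every cell has probability at least $p$.

*Success reveals $\sigma$.* For a classifier $f$, write $\Theta=f(x_1)-f(x_0)\le1$ and $z_i=(f(i,1)-f(i,-1))/r$. Then

$$\ell(f)=\frac14+\frac{1-\Theta}4,\qquad 2\Gamma(f)=\max_{a,a'}\big(\mathbb E_{Q_a}f-\mathbb E_{Q_{a'}}f\big).$$

The value $\mathbb E_{Q_a}q_\sigma-1/2$ is $-\tau$ for group 1, $\tau$ for a reference group, and $\pm\omega\pm(\tau-\omega)$ for the others. So $\ell(q_\sigma)=1/4$ and $\Gamma(q_\sigma)=\tau$. In either task, a successful $f$ has $\ell(f)+\Gamma(f)\le1/4+\tau+2\alpha$, that is,

$$2\Gamma(f)\le2\tau+4\alpha-(1-\Theta)/2.\tag{2}$$

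Comparing a reference group with group 1 gives

$$(2\tau+100\alpha)\Theta-\frac{100\alpha}S\sum_i\sigma_iz_i\le2\Gamma(f).$$

Since $2\tau+100\alpha\le1/2$, this and (2) imply $\frac1S\sum_i\sigma_iz_i\ge0.96$.

In the first setting $|z_i|\le1$. In the second, comparing the groups at $(i,1)$ and $(i,-1)$ gives

$$2\omega|z_i|+2(\tau-\omega)\Theta\le2\Gamma(f),$$

and (2) yields $|z_i|\le1+2\alpha/\omega\le1.01$. In both settings, therefore, $\sigma_iz_i>0$ for at least $0.95S$ indices.

*Counting examples.* For uniform $\sigma$ and $i$ we have $\Pr[\sigma_iz_i>0]\ge\frac23\cdot0.95>\frac58$. Hence there are $\sigma,\sigma'$, differing in one coordinate, for which the learner's output distributions have total variation distance greater than $1/4$.

The distance between $D_\sigma$ and $D_{\sigma'}$ is $p\kappa\zeta/S=200p\alpha/(rS)$. So the two samples can be coupled to differ in $200np\alpha/(rS)$ positions in expectation. Each changed record moves the output distribution by at most $e^\epsilon-1+\delta\le3\epsilon$. It follows that

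$$n\ge\frac{rS}{2400\,p\alpha\epsilon}.$$

In the first setting $rS=d$. In the second,

$$rS=N\sqrt L\ge c\min\{\sqrt{kN},\,N/\alpha\},\qquad N\ge\frac d{2\log_2k}.$$

This gives the second and third terms.

For the first term, use the first setting. By convexity of relative entropy,

$$\mathrm{KL}(D_\sigma\|D_{\sigma'})\le\frac{p\kappa\zeta}S\ln\frac{1+\zeta}{1-\zeta}\le\frac{3p\kappa\zeta^2}S.$$

Here $S=d$ and $\zeta=400\alpha$, so Pinsker's inequality gives $n\ge cd/(p\alpha^2)$. This step does not use privacy. Taking the setting that gives the largest of the three terms proves the theorem. □

### 2.1 Releasing a mixture is not enough

A routine packing argument, in the style of Hardt and Talwar [10], explains why our learner is improper.

**Proposition 1.** Let $N\ge2^{10}$, $\alpha\le1/(40k)$ and $p\le1/(2k)$. For some class of $(k-1)N$ hypotheses, every $\epsilon$-private $(\alpha,1/3,p)$-learner for the penalized task with outputs in $\operatorname{conv}\mathcal H$ needs $n\ge ck\ln N/(p\alpha\epsilon)$.

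**Proof.** Put $k'=k-1$, and let $\mathcal H$ consist of the coordinate functions on $\{0,1\}^{[k']\times[N]}$. Labels are independent fair coins, so $\ell\equiv1/2$. Group $k$ has probability $2p$, and the other groups share the rest equally. The features of group $a\le k'$ are always the indicator of the block $\{a\}\times[N]$.

For a secret $s\in[N]^{k'}$, the features of group $k$ are the indicator of $\{(a,s_a):a\le k'\}$ with probability $40\alpha$. They are all ones with probability $1/k'-40\alpha$, and all zeros otherwise.

The uniform mixture of the secret coordinates is exactly fair, so a successful mixture has $\Gamma\le\alpha$. It therefore puts weight at most $1/k'+\alpha\le1.025/k'$ on each block, and total weight at least $39/40$ on the secret coordinates. At least $0.9k'$ secret coordinates then have weight above $1/(2k')$, and each block has at most two coordinates that heavy. So a fixed mixture succeeds for at most a fraction $2^{k'}(2/N)^{0.9k'}\le N^{-0.7k'}$ of the secrets.

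Replace each secret indicator in the sample by the zero vector. The resulting sample is independent of $s$. By Markov's inequality, more than $240np\alpha$ records change with probability at most $1/3$. Group privacy, averaged over $s$, gives $1/3\le e^{240\epsilon np\alpha}N^{-0.7k'}$, which proves the claim. □

## 3 Approximate fairness with differential privacy at a nearly optimal rate

The learner builds its classifier from coarse to fine scales. Fine scales need many hypotheses, but clipping makes their sensitivity small. Once the prediction at a point is far from $0$ and $1$ relative to the current scale, there is room to finish it with a *signed* combination of hypotheses. Signed combinations turn out to be much cheaper to choose privately than mixtures.

We first summarize a classifier by $K=1+|\mathcal Y|k$ numbers. For a bounded function $f:\mathcal X\to\mathbb R$, let $v(f)\in\mathbb R^K$ have coordinates

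$$v_0(f)=\mathbb E[(1-2y)f(x)],\qquad v_{ya}(f)=\mathbb E[f(x)\mid y,a].$$

For a classifier, $\ell(f)=\Pr[y=1]+v_0(f)$.

Fix $m\le n$. The empirical version $Af=A^Zf$ of $v(f)$ is defined as follows. Its coordinate $0$ is the average of $(1-2y)f(x)$ over the first $m$ records. Its coordinate $(y,a)$ is $1/m$ times the sum of $f(x)$ over the first $m$ records of that cell, or over all of them if there are fewer. The map $A$ is linear, and $\|Af\|_\infty\le\|f\|_\infty$.

**Lemma 1** (Sensitivity). For neighbors $Z,Z'$,

$$\|A^Zf-A^{Z'}f\|_\infty\le2\|f\|_\infty/m,\qquad \|A^Zf-A^{Z'}f\|_1\le6\|f\|_\infty/m.$$

**Proof.** Replacing a record affects coordinate $0$ and at most two cells. Each affected sum loses at most one term and gains at most one. □

### 3.1 Private correction with signed combinations

A best mixture of functions from a set $\mathcal G$ may need about $K$ of them. The exponential mechanism then pays $K\ln|\mathcal G|$. The next lemma replaces this product by a sum.

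The proof approximates random pieces of the best mixture and finds pairs of pieces whose errors cancel. The pigeonhole step is adapted from Beck's partial coloring method [2]. The final reweighting is related to private selection from private candidates [14].

**Lemma 2** (Signed selection). There is $R=O(\log K)$, depending only on $K$, with the following property. Let $\mathcal G$ be a finite set of functions bounded in absolute value by $w\le1$. Let $\psi(Z,z)$ be $3$-Lipschitz in $z\in\mathbb R^K$ for the $\ell_\infty$ norm, with sensitivity at most $15w/m$ for each fixed $z$. Let $\eta,\beta\le1/2$.

There is an $\epsilon$-private algorithm that outputs a linear combination $g$ of members of $\mathcal G$ whose coefficients have $\ell_1$ norm at most $R$. If

$$m\ge C\ln^4\!\Big(\frac K{\eta\beta}\Big)\cdot\frac{w(\ln|\mathcal G|+K)}{\eta\epsilon},\tag{3}$$

then on every $Z$, with probability at least $1-\beta$,

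$$\psi(Z,Ag)\le\min_{g'\in\operatorname{conv}\mathcal G}\psi(Z,Ag')+\eta.$$

**Proof.** Let $s_0=K+40$ and $s_{i+1}=\lfloor7s_i/8\rfloor$. Let $I=O(\log K)$ be the first index with $s_I<40$. Set

$$R=2I+1,\qquad \theta=\frac\eta{6R},\qquad Q=100\ln(2K+1),\qquad M=\lceil4s_0Q/\theta\rceil.$$

Let $\mathcal S_s$ be the set of functions $\sum_{l=1}^s\lambda_lg_l$, where $g_l\in\mathcal G$ and the $\lambda_l$ are nonnegative multiples of $1/M$ with sum at most $1$. Then $|\mathcal S_s|\le(|\mathcal G|(M+1))^s$. Let $\mathcal V=[-1,1]^K\cap\frac1M\mathbb Z^K$.

*The algorithm.* Define a sampler $P_s$ as follows. Draw $z\in\mathcal V$ uniformly. Then choose $\phi\in\mathcal S_s$ by the exponential mechanism with loss $\|A\phi-z\|_1$, sensitivity $6w/m$ and privacy parameter $\epsilon/(8I)$.

Independently draw $\phi_i,\phi_i'\sim P_{s_i}$ for $0\le i<I$, and draw $\phi_I$ uniformly from $\mathcal S_{s_I}$. Let $P^Z$ be the distribution of

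$$g=\phi_I+\sum_{i<I}(\phi_i-\phi_i').$$

The coefficients of $g$ have $\ell_1$ norm at most $R$. By Lemma 1, $\psi(Z,A^Zg)$ has sensitivity at most $\Delta=21Rw/m$. The algorithm outputs $g$ with probability proportional to

$$P^Z(g)\exp\!\Big(-\frac{\epsilon\,\psi(Z,A^Zg)}{4\Delta}\Big).\tag{4}$$

*Privacy.* The distribution $P^Z$ is $\epsilon/4$-private by composition. So (4) changes by a factor of at most $e^{\epsilon/2}$ between neighbors, and so does its sum over $g$. The algorithm is $\epsilon$-private.

*Each function has a likely error pattern.* Fix $Z$, a size $s\in\{s_0,\dots,s_{I-1}\}$ and $u\in\mathcal S_s$. With probability $1/|\mathcal V|$, the sampler $P_s$ draws a given nearest grid point $z$ to $Au$, and $\|Au-z\|_1\le K/M$. Conditioned on this, with probability at least $1/2$,

$$\|A\phi-Au\|_1\le\frac{2K}M+\frac{96Iw\ln(2|\mathcal S_s|)}{\epsilon m}\le\frac{s\theta}Q.$$

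The last inequality uses the choice of $M$ and (3).

Round each coordinate of $(A\phi-Au)/\theta$ toward zero. The result is an integer vector of $\ell_1$ norm at most $s/Q$. There are at most $(2K+1)^{s/Q}=e^{s/100}$ such vectors. Hence one of them, which we call $e_s(u)$, occurs under $P_s$ with probability at least

$$\rho=\frac{e^{-s_0/100}}{2|\mathcal V|}.$$

*Two distant pieces have the same pattern.* Write $u=\sum_{l\le s}\lambda_lg_l$. For $T\subseteq[s]$ of size $\lfloor s/2\rfloor$, let $u_T=\sum_{l\in T}\lambda_lg_l\in\mathcal S_s$. There are at least $2^s/(s+1)$ such sets. So one value of $e_s(u_T)$ is shared by at least

$$\frac{2^se^{-s/100}}{s+1}>2^se^{-s/8}$$

of them, where we used $s\ge40$. By Hoeffding's inequality, a Hamming ball of radius $s/4$ has at most $2^se^{-s/8}$ elements. Thus there are $T,T'$ with

$$e_s(u_T)=e_s(u_{T'}),\qquad |T\setminus T'|=|T'\setminus T|>s/8.$$

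Name them so that $\sum_{l\in T}\lambda_l\ge\sum_{l\in T'}\lambda_l$. In $u-u_T+u_{T'}$, the weights on $T\setminus T'$ vanish, those on $T'\setminus T$ double, and the total weight does not increase. This function therefore belongs to $\mathcal S_{\lfloor7s/8\rfloor}$.

*The errors cancel.* Let $g^*\in\operatorname{conv}\mathcal G$ attain the minimum in the lemma. Apply Carathéodory's theorem to $Ag^*\in\mathbb R^K$ and round the weights down. This gives $u^*\in\mathcal S_{s_0}$ with $\|Au^*-Ag^*\|_\infty\le(K+1)/M\le\theta$. Applying the previous step $I$ times yields

$$u^*=u_I+\sum_{i<I}(u_i-u_i'),$$

where $u_I\in\mathcal S_{s_I}$, and where $u_i,u_i'\in\mathcal S_{s_i}$ satisfy $e_{s_i}(u_i)=e_{s_i}(u_i')$.

With probability at least $\rho^{2I}/|\mathcal S_{s_I}|$, we have $\phi_I=u_I$, every $\phi_i$ realizes the pattern of $u_i$, and every $\phi_i'$ realizes the pattern of $u_i'$. On this event $A(\phi_i-u_i)$ and $A(\phi_i'-u_i')$ differ by at most $2\theta$ in each coordinate. Therefore

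$$\|Ag-Ag^*\|_\infty\le(2I+1)\theta=\eta/6,$$

and $\psi(Z,Ag)\le\psi(Z,Ag^*)+\eta/2$.

Under (4), the probability that $\psi(Z,Ag)>\psi(Z,Ag^*)+\eta$ is consequently at most

$$|\mathcal S_{s_I}|\,\rho^{-2I}\exp\!\Big(-\frac{\epsilon\eta}{8\Delta}\Big).$$

The logarithm of $|\mathcal S_{s_I}|\rho^{-2I}$ is $O(\ln|\mathcal G|+IK\ln M)$. By (3), the probability is at most $\beta$. □

### 3.2 Building the classifier one scale at a time

Signed combinations need not take values in $[0,1]$, and Lemma 2 is linear in $K$. We address both problems by applying the lemma only at small scales and away from $0$ and $1$. The construction uses Maurey's sampling argument [16] and chaining. Chaining has been used for private query release [4], and repeated clipping for private mean estimation [3].

Let $|\mathcal H|\le2^d$ with $d\ge1$, and let $\alpha,\beta\le1/3$ and $\epsilon\le1$. With $R$ from Lemma 2, set

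$$\Lambda=\ln\frac k{\alpha\beta},\qquad J=\lceil\log_2(1/\alpha)\rceil,\qquad B=2R+\min\{\sqrt{K/d},\,2^J\},\qquad \xi=\frac\alpha{KJ},$$

$$w_j=2^{-j},\qquad t_j=\Big\lceil9\min\{1,Bw_j\}\,w_j^{-2}\ln(2/\xi)\Big\rceil.$$

These choices give

$$t_jw_j=O(\Lambda B),\qquad t_jw_j^2=O(\Lambda),\qquad Bd=O\big(\Lambda d+\min\{\sqrt{kd},\,d/\alpha\}\big).\tag{5}$$

Let $\mathcal H_j$ be the set of averages of $t_j$ members of $\mathcal H$, with repetition allowed. Let $[z]_w$ denote $z$ clipped to $[-w,w]$. Start from $f_0\equiv1/2$ and $W_0=\mathcal X$. Choices $b_j\in\mathcal H_j$, for $j=1,\dots,J$, determine

$$\begin{aligned}
f_j&=f_{j-1}+\mathbf 1_{W_{j-1}}\cdot[b_j-f_{j-1}]_{3w_j},\\
U_j&=\{x\in W_{j-1}:Bw_j\le f_j(x)\le1-Bw_j\},\\
W_j&=W_{j-1}\setminus U_j,\\
\mathcal G_j&=\{\mathbf 1_{U_j}\cdot[b-f_j]_{2w_j}:b\in\mathcal H_j\}.
\end{aligned}$$

The points of $U_j$ are finished in round $j$ by a correction $g_j$. This is a linear combination of members of $\mathcal G_j$ whose coefficients have $\ell_1$ norm at most $R$. The resulting classifier is

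$$f=\frac12+\sum_{j=1}^J\big((f_j-f_{j-1})+g_j\big).\tag{6}$$

Every partial sum of (6) takes values in $[0,1]$. Indeed, $f_j(x)$ lies between $f_{j-1}(x)$ and $b_j(x)$. The sets $U_j$ are disjoint, and all later $f_i$ agree with $f_j$ on $U_j$. Finally, $g_j$ vanishes outside $U_j$ and satisfies $|g_j|\le2Rw_j\le Bw_j$.

**Lemma 3** (Approximation). For every $Z$ and $q\in\operatorname{conv}\mathcal H$, there are $b_j\in\mathcal H_j$ and $g_j\in\operatorname{conv}\mathcal G_j$ for which (6) satisfies $\|Af-Aq\|_\infty\le2\alpha$.

**Proof.** Let each $b_j$ be the average of $t_j$ independent draws from the mixture $q$. Let

$$g_j=\mathbb E_b\big[\mathbf 1_{U_j}\cdot[b-f_j]_{2w_j}\big],$$

where $b$ is an independent copy of $b_j$.

Fix $x$, and call $j$ *relevant* if $q(x)(1-q(x))\le4Bw_j$. For relevant $j$, Bernstein's inequality gives $\Pr[|b_j(x)-q(x)|>w_j]\le\xi$. So with probability at least $1-J\xi$ we have $|b_j(x)-q(x)|\le w_j$ for all relevant $j$. Assume this holds.

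We show by induction that if $x\in W_{j-1}$, then $j$ is relevant and $f_j(x)=b_j(x)$. For such $x$,

$$|f_{j-1}(x)-q(x)|\le2w_j,\qquad \min\{f_{j-1}(x),1-f_{j-1}(x)\}\le2Bw_j.$$

For $j=1$ these are immediate. For $j>1$ they follow from the induction hypothesis and from $x\notin U_{j-1}$. Thus $q(x)(1-q(x))\le2(B+1)w_j\le4Bw_j$, and $j$ is relevant. It follows that $|b_j(x)-f_{j-1}(x)|\le3w_j$, so no clipping occurs and $f_j(x)=b_j(x)$.

If $x\in W_J$, we get $|f(x)-q(x)|\le w_J\le\alpha$. If $x\in U_j$, the independent copy satisfies $|b(x)-f_j(x)|\le2w_j$ with probability at least $1-\xi$, and otherwise clipping changes $b(x)-f_j(x)$ by at most $1$. Since $\mathbb Eb(x)=q(x)$, we get $|f(x)-q(x)|\le\xi\le\alpha$.

So $\Pr[|f(x)-q(x)|>\alpha]\le J\xi$ for every $x$. Summing over the at most $m$ records in each of the $K$ coordinates gives $\mathbb E\|Af-Aq\|_\infty\le\alpha+KJ\xi=2\alpha$. Some outcome attains this bound. □

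Now let $F:\mathbb R^K\to\mathbb R$ be a given objective that is $3$-Lipschitz for the $\ell_\infty$ norm. The algorithm makes $2J$ moves, in the order $b_1,g_1,\dots,b_J,g_J$. For an initial sequence $\pi$ of moves, let $f_\pi$ be the corresponding partial sum of (6). A *completion* of $\pi$ is a classifier (6) obtained by choosing each remaining $b_j$ in $\mathcal H_j$ and each remaining $g_j$ in $\operatorname{conv}\mathcal G_j$.

**Algorithm $\mathcal A_F$.** Put $\epsilon_0=\epsilon/(4J)$, $\beta_0=\beta/(4J)$ and $\eta=\alpha/J$. Begin with $\pi$ empty, and repeat the following for each move.

1. Release $\tilde v$ by adding independent Laplace noise of scale $6/(m\epsilon_0)$ to each coordinate of $Af_\pi$.
2. Give each candidate move $\mu$ the loss
$$\Psi(\mu)=\min\big\{F\big(\tilde v+A(f-f_\pi)\big):f\text{ is a completion of }(\pi,\mu)\big\}.$$
3. Choose the move as follows and append it to $\pi$.
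   - For $b_j$, run the exponential mechanism on $\mathcal H_j$ with loss $\Psi$, sensitivity $60w_j/m$ and privacy parameter $\epsilon_0$.
   - For $g_j$ with $Bw_j>1/2$, take $g_j=0$. In this case $U_j$ is empty.
   - For any other $g_j$, run Lemma 2 on $\mathcal G_j$ with loss $\Psi$, bound $w=2w_j$ and parameters $\epsilon_0,\eta,\beta_0$.

Output the classifier (6).

**Lemma 4** (Privacy). The algorithm $\mathcal A_F$ is $\epsilon$-private.

**Proof.** Condition on all earlier releases and moves. Step 1 is $\epsilon_0$-private by Lemma 1, because $\|f_\pi\|_\infty\le1$.

When the move is $b_j$, every completion satisfies $\|f-f_\pi\|_\infty\le\sum_{i\ge j}5w_i\le10w_j$. The set of completions does not depend on $Z$. So $\Psi$ has sensitivity at most $60w_j/m$.

When the move is $g_j$, let $\mathcal T$ be the set of possible sums of the terms of later rounds in a completion. This set depends on neither $g_j$ nor $Z$, and its members are bounded by $5w_j$. We have $\Psi(g)=\psi(Z,Ag)$, where

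$$\psi(Z,z)=\min_{u\in\mathcal T}F(\tilde v+z+A^Zu).$$

This function is $3$-Lipschitz in $z$ and has sensitivity at most $30w_j/m=15w/m$. Hence Lemma 2 applies.

Composing at most $4J$ mechanisms, each $\epsilon_0$-private, proves the claim. □

**Lemma 5** (Utility on the sample). If $m\ge C\Lambda^7Bd/(\alpha\epsilon)$, then on every $Z$, with probability at least $1-\beta$, the output of $\mathcal A_F$ satisfies

$$F(Af)\le\min_{q\in\operatorname{conv}\mathcal H}F(Aq)+20\alpha.$$

**Proof.** Each of the following statements fails with probability at most $\beta_0$ for a given move.

- The release satisfies $\|\tilde v-Af_\pi\|_\infty\le6\ln(K/\beta_0)/(m\epsilon_0)\le\eta$.
- The move $b_j$ has loss within $120w_j(t_jd+\ln(1/\beta_0))/(m\epsilon_0)$ of the minimum over $\mathcal H_j$. By (5), this is at most $\eta$.
- The move $g_j$ has loss at most $\eta$ above the minimum over $\operatorname{conv}\mathcal G_j$.

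For the last statement we check (3). We have $w_j\ln|\mathcal G_j|\le w_jt_jd=O(\Lambda Bd)$. Lemma 2 is called only when $Bw_j\le1/2$. Then $B<2^J$, so the definition of $B$ gives $B\ge\sqrt{K/d}$, and

$$2w_jK\le K/B\le Bd.$$

The right side of (3), with the parameters of the call, is therefore $O(\Lambda^7Bd/(\alpha\epsilon))$.

Assume that all these statements hold. Let $V(\pi)$ be the minimum of $F(Af)$ over the completions of $\pi$. Then $V(\pi)=\min_\mu V(\pi,\mu)$, where $\mu$ ranges over $\mathcal H_j$ or $\operatorname{conv}\mathcal G_j$ as appropriate. Also, $|\Psi(\mu)-V(\pi,\mu)|\le3\eta$ for every move $\mu$, signed corrections included. So each move increases $V$ by at most $7\eta$, for a total of $14J\eta=14\alpha$.

By Lemma 3, the initial value of $V$ is at most $\min_qF(Aq)+6\alpha$. Its final value is $F(Af)$. □

The output may involve very many hypotheses, so its generalization needs a separate argument.

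**Lemma 6** (Generalization). Suppose that every cell has probability at least $p$, that $m\ge C\Lambda^5d/\alpha^2$, and that $n\ge2m/p$. With probability at least $1-\beta$ over $Z\sim D^n$, we have $\|Af-v(f)\|_\infty\le\alpha$ for all $f\in\operatorname{conv}\mathcal H$ and all $f$ of the form (6).

**Proof.** Extend $Z$ to an infinite i.i.d. sequence. The first $m$ records of each cell are then i.i.d. from the conditional distribution. By the Chernoff bound, all of them occur among the first $n$ records except with probability $Ke^{-m/4}\le\beta/2$.

Let $\mathcal B_j$ contain every function $f_j-f_{j-1}$ and every member of $\mathcal G_j$, over all choices of $b_1,\dots,b_j$. This set does not depend on the data. Its members are bounded by $3w_j$, and (5) gives

$$\ln|\mathcal B_j|=O\big(d(t_1+\dots+t_j)\big)=O(\Lambda d/w_j^2).$$

Put $\mathcal B_0=\mathcal H\cup\{f_0\}$. Apply Hoeffding's inequality with a union bound over $j$, the members of $\mathcal B_j$ and the $K$ coordinates. Except with further probability $\beta/2$, every $u\in\mathcal B_j$, for every $j$, satisfies

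$$\|Au-v(u)\|_\infty=O\Big(w_j\sqrt{\Lambda d/(w_j^2m)}\Big)=O\big(\sqrt{\Lambda d/m}\big).$$

Each function in the statement is a linear combination of members of $\bigcup_j\mathcal B_j$, with coefficients of $\ell_1$ norm at most $1+J+JR=O(\Lambda^2)$. Linearity of $A$ and $v$ completes the proof. □

### 3.3 The learner

**Theorem 2** (Private fair learner for any number of groups). Let $|\mathcal H|\le2^d$ with $d\ge1$, and let $k\ge2$, $\alpha,\beta\in(0,1/3]$ and $\epsilon\in(0,1]$. For the penalized task, and for the $\tau$-constrained task with any $\tau\in[0,1]$, there is an improper $\epsilon$-private $(\alpha,\beta,p)$-learner whenever

$$n\ge C\ln^8\!\Big(\frac k{\alpha\beta}\Big)\left(\frac d{p\alpha^2}+\frac{d+\min\{\sqrt{kd},\,d/\alpha\}}{p\alpha\epsilon}\right).$$

**Proof.** After rescaling the parameters by constants, it suffices to obtain privacy $2\epsilon$, accuracy $O(\alpha)$ and failure probability $3\beta$, with $\alpha\le1/5$. Take $m=\lfloor np/2\rfloor$. By (5), the hypotheses of Lemmas 5 and 6 hold. For utility, we work on the event of Lemma 6. For $z\in\mathbb R^K$, write $\Gamma(z)=\max_{y,a,a'}|z_{ya}-z_{ya'}|$.

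*The penalized task.* Run $\mathcal A_F$ with $F(z)=z_0+\Gamma(z)$. This function is $3$-Lipschitz, and privacy follows from Lemma 4. Lemmas 5 and 6 give

$$F(v(f))\le F(v(q))+26\alpha\qquad\text{for all }q\in\operatorname{conv}\mathcal H.$$

Adding $\Pr[y=1]$ to both sides gives the required bound on $\ell+\Gamma$.

*The constrained task.* We first choose a target for the error. Define

$$F_t(z)=\max\{z_0-t,\ \Gamma(z)-\tau\},\qquad G(t)=\min_{q\in\operatorname{conv}\mathcal H}F_t(Aq).$$

The function $F_t$ is $2$-Lipschitz. The function $G$ is nonincreasing and $1$-Lipschitz in $t$, and has sensitivity at most $4/m$. Choose $t$ from a grid of $[-2,1]$ with $O(1/\alpha)$ points and spacing at most $\alpha$, using the $\epsilon$-private exponential mechanism with loss $|G(t)-5\alpha|$. Then run $\mathcal A_{F_t}$. The combination is $2\epsilon$-private.

Let $q^*$ be a mixture of least error subject to $\Gamma(q^*)\le\tau$, and put $t^*=v_0(q^*)\in[-1,1]$. Then $G(t^*)\le2\alpha$, while $G(-2)\ge1\ge5\alpha$. So some grid point has loss at most $\alpha$. With probability at least $1-\beta$, the chosen point has loss at most $2\alpha$, that is,

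$$3\alpha\le G(t)\le7\alpha.$$

The left inequality implies $t<t^*$. The right inequality, together with Lemmas 5 and 6, gives $F_t(v(f))\le29\alpha$. Hence

$$\ell(f)\le\ell(q^*)+29\alpha,\qquad \Gamma(f)\le\tau+29\alpha.\qquad\square$$

## 4 Appendix

We used the following standard results. The sensitivity of a function is its largest change between neighboring databases.

**Exponential mechanism [15].** Let a loss on a finite set $\mathcal O$ have sensitivity at most $\Delta$. Sampling with probability proportional to $\exp(-\epsilon\cdot\mathrm{loss}/(2\Delta))$ is $\epsilon$-private. With probability at least $1-\beta$, the loss is within $(2\Delta/\epsilon)\ln(|\mathcal O|/\beta)$ of its minimum.

**Laplace mechanism, composition and group privacy [8].** Adding independent Laplace noise of scale $\Delta/\epsilon$ to a vector of $\ell_1$ sensitivity $\Delta$ is $\epsilon$-private. Privacy parameters add under adaptive composition. Changing $r$ records changes each output probability of an $\epsilon$-private algorithm by a factor of at most $e^{r\epsilon}$.

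**Concentration and Pinsker's inequality [5].** Let $\bar X$ be the average of $t$ i.i.d. variables in $[0,1]$ with mean $\mu$ and variance $\sigma^2$.

- (Hoeffding) Each one-sided deviation by $w$ or more has probability at most $e^{-2tw^2}$.
- (Bernstein) $\Pr[|\bar X-\mu|>w]\le2\exp\big(-tw^2/(2\sigma^2+2w/3)\big)$.
- (Chernoff) $\Pr[\bar X\le\mu/2]\le e^{-t\mu/8}$.
- (Pinsker) The total variation distance between $D^n$ and $D'^n$ is at most $\sqrt{n\,\mathrm{KL}(D\|D')/2}$.

**Carathéodory's theorem [6].** A point in the convex hull of a subset of $\mathbb R^K$ is a convex combination of at most $K+1$ members of that subset.
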